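# Complex DNA Synthesis with an Average-Width Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex DNA synthesis, every cycle offers a subset of the $q$ symbols, and each strand may take one of them. Moav, Gabrys and Yaakobi found the maximal information rate $f(q,w)$ when all these subsets have size $w$. We allow arbitrary subsets and require only that their average size be at most $w$. For integer $w$ and strands of unrestricted length, we prove that the maximal rate is still $f(q,w)$, with exactly one exception. The exception is the DNA alphabet with $w=3$, where the optimum is strictly larger and is attained by sharing the time between widths $2$ and $4$. For strands of prescribed length and integer $w$, the fixed-width rate remains optimal at every relative length if and only if $w$ divides $q$. For the DNA alphabet we determine the rate at every real budget when the length is unrestricted, and at every real budget in $[2,4]$ when it is prescribed.

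## I. Introduction

Writing is a major cost of DNA-based storage. A synthesizer grows many strands at once, and its efficiency is measured in bits per strand per cycle. In the complex synthesis model of [1], each cycle offers $w$ of the $q$ symbols. The main results of [1] show that a periodic sequence of offers is optimal and give its rate. This rate is $f(q,w)$ for strands of any length, and $f(q,w,\alpha)$ when $n$ cycles must produce strands of length $\lfloor\alpha n\rfloor$.

These results assume that all cycles offer equally many symbols. If the limited resource is the total number of reagent deliveries, a machine can save in some cycles and spend more in others. We therefore bound only the average *width*, that is, the average number of symbols offered, and denote the resulting rates by $F(q,w)$ and $F(q,w,\alpha)$. We prove the following.

- For integers $1\le w\le q$, we have $F(q,w)=f(q,w)$ if and only if $(q,w)\ne(4,3)$ (Theorem 2). Apart from this pair, the upper bound of [1] thus holds under a much weaker hypothesis.
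- For such integers, $F(q,w,\alpha)=f(q,w,\alpha)$ for all $\alpha$ if and only if $w\mid q$. In every other case, an explicit sequence beats the rate of [1] on an interval of lengths (Theorem 3).
- We compute $F(4,w)$ for real $w\in[0,4]$, and $F(4,w,\alpha)$ for real $w\in[2,4]$ (Theorem 4).

In particular, both rates are determined for DNA at every integer budget. Table I lists some values. The gain at $w=3$ is small for unrestricted lengths. It is more visible in the relative length up to which two bits per nucleotide can be stored.

**Table I.** The DNA alphabet.

| $w$ | 1 | 2 | 3 |
|---|---|---|---|
| $f(4,w)$ | 0.9468 | 1.4500 | 1.7237 |
| $F(4,w)$ | 0.9468 | 1.4500 | **1.7250** |
| largest $\alpha$ with $f(4,w,\alpha)=2\alpha$ | 2/5 | 2/3 | 4/5 |
| largest $\alpha$ with $F(4,w,\alpha)=2\alpha$ | 2/5 | 2/3 | **5/6** |

Once the widths are given, the best choice of symbols is found much as in [1]. The difficulty is to compare all sequences of widths, which amounts to bounding products of noncommuting matrices.

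Section II states the problem and reviews earlier work. Section III bounds the number of strands that can be synthesized, and Section IV derives the rates. Section V lists what remains open.

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $\Sigma_q$ be an alphabet with $q\ge2$ symbols. We write $\log$ for $\log_2$.

**Definition 1.** A *synthesis sequence* is a sequence $s=(\psi_1,\dots,\psi_n)$ of subsets of $\Sigma_q$. Its *profile* is the sequence of widths $(|\psi_1|,\dots,|\psi_n|)$. A word $x_1\cdots x_\ell$ is a *sub-instance* of $s$ if $x_i\in\psi_{t_i}$ for some $t_1<\dots<t_\ell$. We let $N^\ell(s)$ count the sub-instances of length $\ell$, and set $N(s)=\sum_{\ell\ge0}N^\ell(s)$.

The sub-instances are exactly the strands that $s$ can produce.

**Example 1.** The sequences $(\{A,C,G\},\{T,A,C\})$ and $(\{A,C\},\{A,C,G,T\})$ both have average width $3$. Only the first is allowed in [1].

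### B. Problem Statement

For real $w\in[0,q]$, let $\mathcal S_n(q,w)$ consist of the synthesis sequences of length $n$ with $\sum_t|\psi_t|\le wn$.

**Definition 2.** The *information rates under budget $w$* are
$$F(q,w)=\limsup_{n\to\infty}\max_{s\in\mathcal S_n(q,w)}\frac{\log N(s)}n,\qquad F(q,w,\alpha)=\limsup_{n\to\infty}\max_{s\in\mathcal S_n(q,w)}\frac{\log N^{\lfloor\alpha n\rfloor}(s)}n .$$
For the second rate we always assume $w\ge1$ and $0<\alpha<1$.

For integer $w$, requiring every width to equal $w$ gives the rates $f$ of [1]. Hence $F\ge f$.

**Problem 1.** Compute $F(q,w)$ and $F(q,w,\alpha)$, and decide when they exceed the fixed-width rates.

### C. Previous Work

Cyclic words maximize the number of distinct subsequences [4], [5]. Lenz et al. [2], [3] applied this fact to synthesis and computed the rates for $w=1$. The extension to any fixed width is due to [1].

To state it, let $1\le w\le q$ be an integer, write $q=mw+r$ with $0\le r<w$, and put
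$$G(z)=w(z+\dots+z^m)+rz^{m+1}.$$
For $y\ge1/q$, define $\lambda_w=\lambda_w(y)\ge1$ by $yG(1/\lambda_w)=1$.

**Theorem 1** ([1, Theorems 3, 8 and 9]). *For integer $w$,*
$$f(q,w)=\log\lambda_w(1),\qquad f(q,w,\alpha)=\min_{y\ge1/q}\{\log\lambda_w(y)-\alpha\log y\}.\tag{1}$$
*Both rates are attained by the periodic sequence that offers the symbols cyclically, $w$ at a time.*

The formula in [1] is the value of this minimum, written in the variable $z=1/\lambda_w$. As a function of $\log y$, the quantity $\log\lambda_w$ is convex, with derivative $\alpha_w(y)=G(z)/(zG'(z))$. For $w=q$ the derivative is $1$. For $w<q$ it increases strictly from
$$b_{q,w}=\frac{q}{(m+1)(q-wm/2)}=\frac{2qw}{q^2+qw+r(w-r)}$$
to $1$. Thus $f(q,w,\alpha)=\alpha\log q$ exactly when $\alpha\le b_{q,w}$.

Other work treats shortmers [7], the number of sets of strands with a short common supersequence [8], row constraints [9], and the synthesis time of deletion-correcting codes [10]. We know of no earlier treatment of an average-width budget.

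Two tools used below are standard. Counting subsequences by their last symbol is a familiar recursion, see for example [6]. Bounding matrix products by a well-chosen norm comes from the theory of the joint spectral radius [11], [12].

## III. The Number of Sub-instances

Throughout this section, fix $y>1/q$ and put $Q=qy$ and $\epsilon=Q-1$. We bound the weighted count
$$X(s)=1+\epsilon\sum_{\ell\ge0}N^\ell(s)\,y^\ell .$$

### A. States and a Symmetric Pairing

For $a\in\mathbb R^q$ and $0\le k\le q$, define
$$|a|=y\sum_ia_i,\qquad T_ka=(\underbrace{|a|,\dots,|a|}_{k},a_1,\dots,a_{q-k}).$$
The *state* of a profile $(k_1,\dots,k_n)$ is $a=T_{k_n}\cdots T_{k_1}\mathbf1$, and its *value* is $|a|$. Positive multiples of such vectors are also called states. A vector is *admissible* if $|a|\ge a_1\ge\dots\ge a_q\ge0$.

The first assertion below is the analogue, for a given profile, of the extremal results of [4] and [1].

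**Lemma 1.** *The value of a profile is the maximum of $X(s)$ over the sequences with that profile. Every state is admissible and satisfies*
$$a_i\le y\Big(ia_q+\sum_{l>i}a_l\Big),\qquad 1\le i<q.\tag{2}$$

*Proof.* Let $A_\sigma(s)=1+\epsilon\sum_xy^{\operatorname{len}(x)}$, where $x$ runs over the words for which $x\sigma$ is a sub-instance. Then
$$X(s)=y\sum_\sigma A_\sigma(s),\qquad A_\sigma(s)\le X(s).$$
Initially every $A_\sigma$ equals $1$. Appending $\psi$ replaces $A_\sigma$ by $X(s)$ for $\sigma\in\psi$ and leaves the other entries unchanged.

Sort the $A_\sigma$ in decreasing order. If the sorted vector is entrywise at most $a$, then after appending $\psi$ it is at most $T_{|\psi|}a$. Equality is preserved when $\psi$ indexes the smallest entries. This proves everything except (2).

Inequality (2) holds for multiples of $\mathbf 1$. Suppose it holds for $a$, and let $a'=T_ka$ with $0<k<q$. The $k$ discarded entries are at most $a_{q-k}=a'_q$. This gives (2) for $a'$ at $i=k$, and hence at $i<k$, since the right side of (2) is nonincreasing in $i$. For $i>k$, apply (2) to $a_{i-k}$ and bound the discarded entries in the same way. ∎

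Next, define the symmetric bilinear forms
$$D_k(a,u)=\epsilon|a||u|-y\sum_{i=1}^{q-k}(|a|-a_i)(|u|-u_{q-k+1-i}).$$
In particular, $D_0(a,u)=|a||u|-y\sum_ia_iu_{q+1-i}$ and $D_0(a,\mathbf1)=\epsilon|a|$.

**Lemma 2.** *We have $D_k(a,u)=D_0(T_ka,u)=D_0(a,T_ku)$. If $a$ and $u$ are admissible, then $D_k(a,u)$ is nondecreasing and concave in $k$, and*
$$(\epsilon/Q)\,|a||u|\le D_0(a,u)\le|a||u|.\tag{3}$$

*Proof.* All three forms expand to
$$(yk-1)|a||u|+y\sum_{i\le q-k}\big(|u|a_i+|a|u_i-a_iu_{q-k+1-i}\big).$$
Put $g_i=|a|-a_i$, $h_i=|u|-u_i$ and $h_0=0$. Both sequences are nonnegative and nondecreasing, and
$$D_{q-j+1}-D_{q-j}=y\sum_{i=1}^j(h_i-h_{i-1})\,g_{j+1-i}.\tag{4}$$
The right side is nonnegative and nondecreasing in $j$. Finally, Chebyshev's sum inequality gives $y\sum_i a_iu_{q+1-i}\le|a||u|/Q$, which yields (3). ∎

### B. Budgets That Divide $q$ or Lie below $q/2$

**Lemma 3.** *If $w\mid q$, then $X(s)\le Q\lambda_w^n$ for all $s\in\mathcal S_n(q,w)$.*

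*Proof.* Let $X_t$ be the count after $t$ cycles, so that $X_0=Q$, and write $X_n=Q\nu^n$. For $\sigma\in\psi_t$, let $\gamma_{t,\sigma}\ge0$ be the increase of $\ln A_\sigma$ in cycle $t$. The update rule gives
$$X_t/X_{t-1}-1=y\sum_{\sigma\in\psi_t}\big(1-e^{-\gamma_{t,\sigma}}\big).$$
By the AM–GM inequality,
$$\sum_{t,\sigma}\gamma_{t,\sigma}=\sum_\sigma\ln A_\sigma(s)\le q\ln(X_n/Q)=qn\ln\nu.$$
Add zeros so that there are exactly $wn$ numbers $\gamma_{t,\sigma}$, and sum the first identity over $t$. Applying AM–GM on the left and Jensen's inequality on the right gives $\nu-1\le yw(1-\nu^{-m})$. If $\nu>1$, this says $yG(1/\nu)\ge1$. Hence $\nu\le\lambda_w$. ∎

**Lemma 4.** *Let $w$ be a positive integer with $2w<q$ and $w\nmid q$, and let $y\ge1$. Then $X(s)\le Q\lambda_w^n$ for all $s\in\mathcal S_n(q,w)$.*

*Proof.* Here $m\ge2$, $r\ge1$ and $w\ge2$. Put $z=1/\lambda_w$ and $u_i=z^{\lceil i/w\rceil}$. Then $u$ is admissible, $|u|=1$ and $T_wu=\lambda_wu$. Let $V(a)=D_0(a,u)$ and $\theta=(1-z)/w$. We claim that every state satisfies
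$$V(T_ka)\le\lambda_w(1+\theta)^{k-w}V(a),\qquad0\le k\le q.\tag{5}$$
The lemma follows by multiplying (5) along the profile, since $V(\mathbf1)=\epsilon$ and $V(a)\ge\epsilon|a|/Q$.

Normalize $|a|=1$ and write $D_k=D_k(a,u)=V(T_ka)$. By Lemma 2, $D_0=zD_w$, and concavity gives
$$D_{w+1}-D_w\le(D_w-D_0)/w=\theta D_w.$$
Suppose we also know that
$$D_w-D_{w-1}\ge\frac{\theta}{1+\theta}D_w.\tag{6}$$
Concavity then gives $D_{w+j}\le(1+j\theta)D_w$ and $D_{w-j}\le(1-\frac{j\theta}{1+\theta})D_w$ for $j\ge0$, and Bernoulli's inequality gives (5).

It remains to prove (6). Let $i_0=q-w+1$. By (4), $D_w-D_{w-1}=y\Delta$, where
$$\Delta=(1-z)\sum_{l=0}^{m-1}z^l(1-a_{i_0-lw}).$$
The equation $yG(z)=1$ reads $ywz(1-z^m)/(1-z)=1-yrz^{m+1}$. With it, (6) becomes
$$D_0\le(1+yz\kappa)\frac{\Delta}{1-z^m},\qquad\text{where }\kappa=1-(r+1)z^m.\tag{7}$$
Since $wz(1+z)\le1$, we have $z\le\frac12$, $z^2\le\frac1{2w}$ and $wz^2\le\frac z{1+z}$. Consequently,
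$$\kappa\ge1-\frac{r+1}{w+r}=\frac{w-1}{w+r}\qquad\text{and}\qquad\kappa\ge1-wz^2\ge\frac1{1+z}.$$

Both sides of (7) are affine on the simplex $\{a_1\ge\dots\ge a_q\ge0,\ |a|=1\}$, so it suffices to check the vertices. The $i$-th vertex has $i$ entries equal to $1/(yi)$, followed by zeros.

If $i\ge i_0$, then
$$\frac\Delta{1-z^m}=1-\frac1{yi},\qquad D_0=\Big(1-\frac1{yi}\Big)\Big(1+yz\,\frac{q-i}{yi-1}\Big).$$
Here $q-i\le w-1$ and $yi-1\ge q-w\ge w+r$, so (7) holds.

If $i<i_0$, then $a_{i_0}=0$. Also $a_{i_0-lw}\le\frac12$ for $1\le l<m$, because $i_0-lw\ge2$. Thus $\Delta\ge(1-z^m)(1-z/2)$. The right side of (7) is therefore at least $(1+\frac z{1+z})(1-\frac z2)\ge1\ge D_0$. ∎

### C. Budgets above $q/2$

Call a cycle *wide* if its width is at least $q/2$, and *narrow* otherwise. For real $k\in[0,q]$, let $\mu_k$ be the positive root of
$$\mu^2=yk\mu+y(q-k).$$
Then $\mu_k$ increases with $k$, from $\sqrt Q$ to $Q$, and $\mu_k=\lambda_k$ for integers $k\ge q/2$.

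**Lemma 5.** *A profile with positive widths $k_1,\dots,k_n$ has value at most $Q\prod_t\mu_{k_t}$. Moreover, $\mu_k$ is convex in $k$.*

*Proof.* For a state $a$, put $v(a)=(|a|-a_1,\sqrt\epsilon\,a_1)^{\mathsf T}$. If $k\ge1$, then $(T_ka)_1=|a|$ and $|T_ka|\le yk|a|+y(q-k)a_1$. Hence, entrywise,
$$0\le v(T_ka)\le\begin{pmatrix}yk-1&\sqrt\epsilon\\ \sqrt\epsilon&1\end{pmatrix}v(a).$$
This matrix is symmetric, with trace $yk$ and determinant $-y(q-k)$, so its Euclidean operator norm is $\mu_k$. It is affine in $k$, which proves convexity. The bound on the value follows from $\|v(\mathbf1)\|=\sqrt{\epsilon Q}$ and the Cauchy–Schwarz inequality $|a|\le\sqrt{Q/\epsilon}\,\|v(a)\|$. ∎

**Definition 3.** A *majorant* is a nondecreasing log-concave sequence $c_0,\dots,c_q$ of positive numbers such that $X(s)\le Q\prod_tc_{|\psi_t|}$ for every $s$.

Extend $\log c_k$ linearly between integers. By Jensen's inequality, a majorant gives
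$$X(s)\le Qc_w^n\qquad\text{for all real }w\in[0,q]\text{ and all }s\in\mathcal S_n(q,w).\tag{8}$$

**Lemma 6.** *If $Q\ge7$, then $\ln\mu_k$ is concave on $[q/2,q]$. If $Q\ge11$, there is a majorant with $c_k=\lambda_k$ for all $k\ge q/2$.*

*Proof.* Let $\phi(k)=\ln\mu_k$. From $yk=\mu_k+1-\epsilon/(\mu_k-1)$ we get $\phi'(k)=y/H(\mu_k)$, where
$$H(\mu)=\mu+\frac{\epsilon\mu}{(\mu-1)^2},\qquad H'(\mu)=1-\frac{\epsilon(\mu+1)}{(\mu-1)^3}.$$
Since $H'$ is increasing, $\phi$ is convex on an initial interval, possibly empty, and concave afterwards.

At $\mu=\mu_{q/2}$ we have $Q=2\mu^2/(\mu+1)$, and so $H'(\mu)=1-(2\mu+1)/(\mu-1)^2$. If $Q\ge7$, then $\mu>4$ and $H'(\mu)>0$. This proves the first assertion.

The same substitution gives
$$\phi(q/2)-\tfrac q2\phi'(q/2)-\phi(0)=\tfrac12\ln\tfrac{\mu+1}2-\tfrac{\mu-1}{\mu+2}.$$
The right side is positive at $\mu=6$ and increasing beyond it, and $Q\ge11$ forces $\mu>6$. The tangent to $\phi$ at $q/2$ therefore lies above $\phi$ at $0$. It also lies above $\phi$ on the concave part, and hence on the convex part as well. Let $\ln c_k$ follow this tangent for $k<q/2$ and follow $\phi$ for $k\ge q/2$. Empty cycles do not change the value and $c_0\ge1$, so Lemma 5 applies. ∎

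For small alphabets, $\mu_k$ can be too large when $k<q/2$. In that case we remove the narrow cycles first.

**Lemma 7.** *Suppose that the last narrow cycle of a profile has width $k$ and acts on the state $a$. Let $j$ be the next width, with $j=q$ if there is none. If $|T_iT_ka|\le d\,|T_ia|$ for $i\in\{j,q\}$, then the value of the profile is at most $d$ times its value with this cycle deleted.*

*Proof.* If cycles $t-1$ and $t$ are both wide, the successive values satisfy
$$X_t=yk_tX_{t-1}+y(q-k_t)X_{t-2}.$$
So when the wide suffix acts on a vector $a'$, the final value is a fixed nonnegative combination of $|T_ja'|$ and $|a'|=|T_qa'|/Q$. Compare $a'=T_ka$ with $a'=a$. ∎

**Lemma 8.** *Let $y=1$, $q\le10$ and $q\ne4$. There is a majorant with $c_k=\lambda_k$ for all $k\ge q/2$.*

*Proof.* Let $k_0=\lceil q/2\rceil$ and $\rho=\mu_{k_0+1}/\mu_{k_0}$. Put $c_k=\mu_k$ for $k\ge k_0$, and $c_k=\mu_{k_0}\rho^{k-k_0}$ for $k<k_0$. This sequence is log-concave. That is immediate for $q\le3$ and follows from Lemma 6 for $q\ge7$. The consecutive ratios from $k_0$ on are $1.189,\,1.180$ for $q=5$ and $1.174,\,1.167,\,1.155$ for $q=6$.

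Let $a$ be a state with $|a|=1$, let $1\le k<q/2\le j$, and put $x=a_1+\dots+a_{q-k}\le1$. Then $|T_ka|=k+x$, and no entry of $T_ka$ exceeds $1$. Therefore
$$\frac{|T_jT_ka|}{|T_ja|}\le\frac{j(k+x)+q-j}{j+\frac{q-j}{q-k}x}\le\frac{(jk+q)(q-k)}{j(q-k-1)+q}\le\frac{(k+2)(q-k)}{q-k+1}=:d_k.\tag{9}$$
Indeed, as $q-j\le j$ and $k+1\le q-k$, the second fraction is nondecreasing in $x$ and the third is nonincreasing in $j$. In two cases we replace $d_k$ by a smaller constant.

*Case $q=3$, $k=1$.* By (2), $a_2\le3a_3$ and $a_1\le5a_3$, so $a_3\ge1/9$. For $j=3$ the ratio is $2-a_3\le17/9$. For $j=2$ it is $(5-2a_3)/(2+a_1)$, and
$$33(2+a_1)-17(5-2a_3)=14a_1+15a_3-19a_2\ge0.$$
We may take $d_1=33/17$.

*Case $q=5$, $k=2$.* Let $\tau=a_4+a_5=1-x$. By (2), $a_3\le\frac52\tau$, $a_2\le\frac92\tau$ and $a_1\le\frac{17}2\tau$, so $\tau\ge2/33$. The second fraction in (9) equals
$$3\,\frac{2j+5-j\tau}{2j+5-(5-j)\tau}\le3-3\tau\,\frac{2j-5}{2j+5}\le3-\frac2{121}.$$
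We may take $d_2=3-2/121$.

**Table II.** The constants for $k=1,\dots,k_0-1$.

| $q$ | $\rho$ | $d_k$, rounded up | $c_k$, rounded down |
|---|---|---|---|
| 3 | 1.2426 | 1.9412 | 1.9428 |
| 5 | 1.1894 | 2.4, 2.984 | 2.51, 2.994 |
| 6 | 1.1736 | 2.5, 3.2 | 2.75, 3.23 |
| 7 | 1.1564 | 2.58, 3.34, 4 | 3.00, 3.47, 4.01 |
| 8 | 1.1477 | 2.63, 3.43, 4.17 | 3.19, 3.66, 4.20 |
| 9 | 1.1337 | 2.67, 3.5, 4.29, 5 | 3.45, 3.91, 4.43, 5.02 |
| 10 | 1.1284 | 2.7, 3.56, 4.38, 5.15 | 3.61, 4.07, 4.59, 5.18 |

Table II shows that $d_k\le c_k$ and $c_0=c_1/\rho>1$. For $q=2$, the only narrow cycles are empty and $c_0=\mu_1^2/2>1$. Now delete the empty cycles, delete the remaining narrow cycles from last to first using Lemma 7, and apply Lemma 5 to what is left. ∎

### D. The DNA Alphabet

In this subsection $q=4$.

**Lemma 9.** *For every $y>1/4$, the following sequence is a majorant:*
$$c_4=\mu_4,\quad c_3=\max\{\mu_3,\sqrt{\mu_2\mu_4}\},\quad c_2=\mu_2,\quad c_1=c_2^2/c_3,\quad c_0=c_1^2/c_2.$$

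*Proof.* The sequence is nondecreasing and log-concave by construction. Put $z=1/\mu_2$ and $\chi=\epsilon\frac{1+z}{3+z}$. Then
$$y=\frac1{2z(1+z)},\qquad\mu_2-1=\epsilon\,\frac{1+z}{2+z}\le\frac{2\epsilon}3.\tag{10}$$
By convexity of $\mu_k$ we have $c_3\le(\mu_2+\mu_4)/2$. Hence $c_1\ge2\mu_2^2/(\mu_2+\mu_4)=1+\chi$. Since $2\chi\ge\mu_2-1$, also $c_0\ge1$, so empty cycles may be deleted.

We delete the cycles of width $1$ from last to first. Let $a$ be the state before such a cycle, with $|a|=1$. Put $g_i=1-a_i$ and $\pi=yg_4$. Then $y\sum_ig_i=\epsilon$ and $|T_1a|=1+\pi$. We bound $R_j=|T_jT_1a|/|T_ja|$ for $j=4,2,3$.

*Step 1: $R_4=1+\pi\le1+\chi$ for every state.* Let $\delta_i=\sum_{l\le i}(g_4-g_l)$. Inequality (2) says that $g_i\ge y\delta_i$, or equivalently $(1+y)\delta_i\le g_4+\delta_{i-1}$. As $1+y>5/4$, it follows that $\delta_3\le\frac{5g_4}{2(1+y)}$. Hence
$$\frac\epsilon\pi=4-\frac{\delta_3}{g_4}\ge4-\frac{5z(1+z)}{1+2z+2z^2}\ge\frac{3+z}{1+z},$$
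where the last inequality reduces to $(1-z)(1+z-z^2)\ge0$. Thus $\pi\le\chi$.

We also record that
$$g_3\ge y\delta_3=4\pi-\epsilon.\tag{11}$$
Together with $3yg_3\ge\epsilon-\pi$ and (10), this gives $g_3\ge\frac{3\epsilon}{4+3\epsilon}\ge1-z$.

*Step 2: $R_2\le1+\chi$.* Since $2yg_2\le\epsilon-\pi$,
$$|T_2T_1a|-|T_2a|=2y\pi+yg_2\le\epsilon(1+\pi)/2.$$
Using $g_3\ge1-z$ and $1+\pi\le c_1\le1/z$, we get
$$|T_2a|=1+\pi+yg_3\ge(1+\pi)\frac{3+z}{2(1+z)}.$$
Dividing the first estimate by the second gives $R_2-1\le\chi$.

*Step 3: if the preceding cycle has width $1$, then $R_3\le1+\chi$.* For every state, $R_3=(4+3\pi)/(3+a_1)$. In the present case, Step 1 applied to the preceding state gives $a_1\ge1/(1+\chi)$, and the claim follows.

*Step 4: otherwise $R_3\le c':=\mu_2^2/\mu_3$.* The preceding cycle is now wide or absent, so $g_1=g_2$. We must show that $4+3\pi+c'g_1\le4c'$. From $g_3\ge g_1$ and (11),
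$$\pi+3yg_1\le\epsilon,\qquad(1+4y)\pi+2yg_1\le(1+y)\epsilon.$$
Moreover, $\frac{6y}{1+4y}\le1+\frac\epsilon3\le1+\chi\le c'\le4y$. So $3\pi+c'g_1$ is a nonnegative combination of the two left sides. It therefore suffices to check the point at which both constraints are tight:
$$g_1=\frac{3\epsilon}{4+3\epsilon},\qquad\pi=\frac{\epsilon(7+3\epsilon)}{4(4+3\epsilon)}.$$
From $\mu_3=y(3+1/\mu_3)$ and $\mu_3\le4y$ we obtain first $\mu_3\ge1+3\epsilon/4$, and then $\mu_3\le y(4-g_1)$ at this point. Since $\mu_2^2=y(4+2(\mu_2-1))$, it is enough to show that $3\pi\le2(\mu_2-1)$. By (10), $z\ge\frac3{3+2\epsilon}$, and hence $\mu_2-1\ge\epsilon\frac{6+2\epsilon}{9+4\epsilon}$. The required inequality now reduces to
$$189+165\epsilon+36\epsilon^2\le192+208\epsilon+48\epsilon^2,$$
which holds.

By Lemma 7, a deletion costs a factor of at most $c_1$, unless the next width is $3$ and Step 4 applies. In that case it costs at most $c'=c_1c_3/\mu_3$. After such a deletion, that cycle of width $3$ is either first or preceded by a wide cycle, and this never changes. Each cycle of width $3$ thus causes the extra factor $c_3/\mu_3\ge1$ at most once. Applying Lemma 5 to the remaining profile completes the proof. ∎

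**Lemma 10.** *Let $y=1$ and $\rho=\lambda_2/\lambda_1$. Then $X(s)\le4\lambda_1^2\prod_t\big(\lambda_1\rho^{|\psi_t|-1}\big)$ for every $s$.*

*Proof.* Here $\lambda_1\approx1.927562$, $\lambda_2=1+\sqrt3$ and $\rho\approx1.417$. Empty cycles may be deleted, since $\lambda_1>\rho$.

By Lemma 2, the value of a profile, as a function of one of its widths $k$, is proportional to $D_k(a,u)$ for two states with $|a|=|u|=1$. We have $D_4=3$ and $D_0\ge3/4$. Concavity gives $D_2\ge15/8$, and therefore
$$D_4\le\tfrac85D_2\le\rho^2D_2,\qquad D_3\le D_2+\tfrac12(D_2-D_0)\le\tfrac{11}8D_2\le\rho D_2.$$
So we may assume that all widths are $1$ or $2$. Prepend two cycles of width $1$, which cannot decrease the value.

Let $V(a)=D_0(a,u)$ with $u_i=\lambda_1^{-i}$. Then $V(T_1a)=\lambda_1V(a)$, $V(\mathbf1)=3$ and $V(a)\ge\frac34|a|$. Every maximal run of $2$'s acts on a state of the form $a=T_1T_ka'$, where $k\in\{1,2\}$ and $a'$ is a state. It suffices to prove, for such $a$, that
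$$V(T_2^ja)\le\lambda_2^jV(a)\qquad\text{for all }j\ge1.\tag{12}$$
For $j\ge4$ we have $T_2^j=2T_2^{j-1}+2T_2^{j-2}$, and $\lambda_2^j$ obeys the same recursion. Only $j\le3$ remains. To five decimals, the coefficient vectors of $V\circ T_2^j$ are

- $j=0$: $(0.92756,\ 0.86037,\ 0.73086,\ 0.48121)$,
- $j=1$: $(2.51879,\ 2.26914,\ 1.78793,\ 1.78793)$,
- $j=2$: $(6.57587,\ 6.57587,\ 4.78793,\ 4.78793)$,
- $j=3$: $(17.93967,\ 17.93967,\ 13.15173,\ 13.15173)$.

For $j=2,3$ they give
$$V(a)-\lambda_2^{-j}V(T_2^ja)\ge0.046a_1-0.021a_2+0.085a_3-0.164a_4.$$
The right side is nonnegative, because $a_3\ge a_4$ and, after a cycle of width $1$, $a_1\ge a_2+a_3+a_4$.

For $j=1$ they give
$$\lambda_2V(a)-V(T_2a)\ge0.015a_1+0.081a_2+0.208a_3-0.474a_4.$$
Normalize $|a'|=1$. By (2), $a_1'\le4/7$ and $a_2'\le2/5$. If $k=1$, then $a=(2-a'_4,1,a'_1,a'_2)$, and the right side is at least $0.015\cdot\frac74+0.081-0.266\cdot\frac25>0$. If $k=2$, then $a=(|T_2a'|,1,1,a'_1)$, and it is at least $0.289-0.474\cdot\frac47>0$. This proves (12). ∎

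## IV. Information Rate

### A. From Counts to Rates

Suppose that, for a given $y>1/q$, we have $X(s)\le K\nu^n$ for all $n$ and all $s\in\mathcal S_n(q,w)$. The definition of $X$ then gives
$$F(q,w,\alpha)\le\log\nu-\alpha\log y,\qquad\text{and, if }y=1,\qquad N(s)<\frac{K\nu^n}{q-1}.\tag{13}$$
Our bounds extend to $y=1/q$ by continuity. The matching lower bounds come from time sharing.

**Lemma 11.** *Let $(p_k)$ be a probability distribution on $\{1,\dots,q\}$ with mean at most $w$. Then*
$$F(q,w)\ge\sum_kp_kf(q,k),\qquad F(q,w,\alpha)\ge\min_{y\ge1/q}\Big\{\sum_kp_k\log\lambda_k(y)-\alpha\log y\Big\}.$$

*Proof.* Concatenation satisfies $N^{\ell+\ell'}(ss')\ge N^\ell(s)N^{\ell'}(s')$. Fill a fraction $p_k$ of the cycles with copies of a long prefix of the periodic sequence of width $k$. Using the most frequent sub-instance length in each copy proves the first bound.

Using instead relative lengths $\beta_k$ with $\sum_kp_k\beta_k=\alpha$ gives $F(q,w,\alpha)\ge\sum_kp_kf(q,k,\beta_k)$, where $f(q,q,1)=\log q$. Since $\alpha<1$, rounding of the lengths can be corrected with an arbitrarily small fraction of cycles of width $1$.

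If $\alpha\le\sum_kp_kb_{q,k}$, choose $\beta_k\le b_{q,k}$. The sum is then $\alpha\log q$, which is the expression in braces at $y=1/q$. Otherwise choose $y$ with $\sum_kp_k\alpha_k(y)=\alpha$, and take $\beta_k=\alpha_k(y)$. By (1), the sum equals the expression in braces at this $y$. ∎

### B. Information Rate Analysis

**Theorem 2.** *Let $1\le w\le q$ be integers with $(q,w)\neq(4,3)$. For every $n$ and every $s\in\mathcal S_n(q,w)$,*
$$N(s)<\frac q{q-1}\,2^{nf(q,w)},$$
*and hence $F(q,w)=f(q,w)$. In the remaining case,*
$$F(4,3)=1+\tfrac12\log(1+\sqrt3)>\log\tfrac{3+\sqrt{13}}2=f(4,3).$$
*Moreover, for $q\ne4$, the function $F(q,\cdot)$ is affine between consecutive integers in $[\lceil q/2\rceil,q]$.*

*Proof.* Take $y=1$. For $(q,w)\ne(4,3)$ we have $X(s)\le q\lambda_w^n$. This is Lemma 3 if $w\mid q$, and Lemma 4 if $w\nmid q$ and $2w<q$. In all other cases $q\ne4$ and $2w>q$, and the bound follows from (8) with Lemma 6 or Lemma 8. Now apply (13). The same two majorants give the upper bound in the last assertion, and Lemma 11 gives the lower bound.

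For $q=4$ we have $\mu_2\mu_4=4+4\sqrt3>10.92$, whereas $\mu_3^2=(11+3\sqrt{13})/2<10.91$. Lemma 9 therefore gives $F(4,3)\le\frac12\log(\mu_2\mu_4)$. Lemma 11 with $p_2=p_4=\frac12$ gives equality. ∎

We turn to prescribed lengths. Let $S_k$ be the smallest sum of squares of $k$ positive integers with sum $q$. For $w\nmid q$, put
$$B_{q,w}=\frac{2q(w-r)}{q^2+S_m}+\frac{2qr}{q^2+S_{m+1}}.$$

**Theorem 3.** *Let $1\le w\le q$ be integers.*

1. *If $w\mid q$, then $F(q,w,\alpha)=f(q,w,\alpha)$ for all $\alpha$.*
2. *If $w\nmid q$, then $B_{q,w}>b_{q,w}$, and $F(q,w,\alpha)=\alpha\log q>f(q,w,\alpha)$ for $b_{q,w}<\alpha<B_{q,w}$.*
3. *If $2w\le q$ or $q\ge11$, then $F(q,w,\alpha)=f(q,w,\alpha)$ for all $\alpha\ge\alpha_w(1)$.*

*Proof.* Part 1 follows from Lemma 3, (13) and (1). In part 3, the minimum in (1) is attained at some $y\ge1$, where one of Lemmas 3, 4 and 6 applies.

For part 2, partition $\Sigma_q$ into $k$ classes whose squared sizes sum to $S_k$. A *$k$-sweep* offers these classes in a fixed order. It takes $k$ cycles and has total width $q$.

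Synthesize a uniformly random word greedily along repeated sweeps. The waiting times from class $i$ to a different class $j$ and from $j$ to $i$ add up to $k$. The waiting time from a class to itself is $k$. The mean waiting time is thus $\frac k2(1+S_k/q^2)$. The waiting times are bounded and $1$-dependent, so the law of large numbers applies. With probability tending to $1$, a run of $M$ sweeps holds $\big(\frac{2q^2}{q^2+S_k}-o(1)\big)M$ random symbols.

Now use $(w-r)M$ sweeps with $k=m$, followed by $rM$ sweeps with $k=m+1$. This takes $n=qM$ cycles and has total width $wn$. For $\alpha<B_{q,w}$, almost all words of length $\lfloor\alpha n\rfloor$ are sub-instances. Hence $F(q,w,\alpha)=\alpha\log q$.

Finally, the class sizes $(w,\dots,w,w+r)$ and $(w,\dots,w,r)$ show that
$$S_m\le qw+r(w+r),\qquad S_{m+1}\le qw-r(w-r).$$
These two upper bounds are distinct, and their average with weights $\frac{w-r}w$ and $\frac rw$ is $qw+r(w-r)$. Strict convexity of $x\mapsto1/(q^2+x)$ gives $B_{q,w}>b_{q,w}$. ∎

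**Theorem 4.** *Let $q=4$.*

1. *The function $F(4,\cdot)$ is affine on each of $[0,1]$, $[1,2]$ and $[2,4]$. Its values at $0,1,2,4$ are $0,\ f(4,1),\ f(4,2),\ 2$.*
2. *For real $w\in[2,4]$ and $0<\alpha<1$,*
$$F(4,w,\alpha)=\min_{y\ge1/4}\ \max_p\Big\{\sum_{k=2}^4p_k\log\mu_k(y)-\alpha\log y\Big\},$$
*where $\mu_k(y)=\frac12\big(yk+\sqrt{y^2k^2+4y(4-k)}\big)$ and $p$ ranges over the distributions on $\{2,3,4\}$ with mean $w$.*
3. *We have $F(4,3,\alpha)>f(4,3,\alpha)$ exactly when $\frac45<\alpha<\frac{14+2\sqrt7}{21}\approx0.9186$, and $F(4,3,\alpha)=2\alpha$ exactly when $\alpha\le\frac56$.*

*Proof.* 1) Splitting every cycle into singletons loses no sub-instance, so $F(4,w)\le wf(4,1)$. For $w\le1$, this is attained by $\lfloor wn\rfloor$ cycles of width $1$ followed by empty cycles. On $[1,2]$ and $[2,4]$, the upper bounds are Lemmas 10 and 9 with $y=1$. The lower bounds are Lemma 11.

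2) The maximum of $\sum_kp_k\log\mu_k$ is $\log c_w$ for the majorant of Lemma 9. So (8) and (13) give the upper bound. The expression in braces is continuous, linear in $p$ and convex in $\log y$, and $p$ ranges over a compact convex set. By the minimax theorem [13], the minimum and maximum may be exchanged. Lemma 11 then gives the lower bound.

3) For $w=3$, part 2 is formula (1) with $\mu_3$ replaced by $\max\{\mu_3,\sqrt{\mu_2\mu_4}\}$. Put $x=\mu_2$, so that $y=x^2/(2x+2)$. The equation $\mu_3^2=\mu_2\mu_4$ implies $3\mu_3+1=4x$, and then
$$(x-1)(2x^2-6x+1)=0.$$
For $y>1/4$ it can therefore hold only at the point $y_0>1$ where $x=(3+\sqrt7)/2$. Comparing the two sides at $y=1$ and as $y\to\infty$ shows that $\mu_3^2<\mu_2\mu_4$ exactly on $(1/4,y_0)$.

Thus $F>f$ exactly when the unique minimizer in (1) lies in this interval. This means
$$\frac45<\alpha<\alpha_3(y_0)=\frac{4x}{4x+1}=\frac{14+2\sqrt7}{21}.$$
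Finally, $F(4,3,\alpha)=2\alpha$ exactly when $y=1/4$ is a minimizer in part 2. By convexity, this holds exactly when $\alpha\le\frac12(b_{4,2}+b_{4,4})=\frac56$. ∎

## V. Conclusion and Future Work

For unrestricted strand lengths, we have determined the maximal rate at every integer average-width budget and for every alphabet. The periodic complex sequence remains optimal except at $(q,w)=(4,3)$. For prescribed lengths, it remains optimal at all lengths exactly when $w\mid q$.

Two parts of Problem 1 remain open. First, when $q\ne4$ and $w\nmid q$, Theorem 3 gives only part of the curve $F(q,w,\cdot)$. Second, we have no general formula for non-integer budgets, and time sharing between constant widths is not always enough there. For $q=3$, alternating widths $1$ and $2$ gives the growth factor $(5+\sqrt{17})/2\approx4.56$ per two cycles, while $\lambda_1(1)\lambda_2(1)\approx4.44$.
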